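# AN ALL-OR-NOTHING LAW FOR APPROXIMATING COMMON FIXED POINTS OF QUASI-ϕ-NONEXPANSIVE RETRACTIONS IN SMOOTH LOCALLY UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a separable closed convex subset of a smooth, locally uniformly convex Banach space. We determine the least worst-case asymptotic error with which a deterministic method based on evaluations can locate a common fixed point of two continuous quasi-ϕ-nonexpansive retractions of $C$. If bounded subsets of $C$ are relatively weakly compact, a monotone projection method attains error zero. For every other such $C$, no method, even with countably many nested weak limits, does better than a sequence chosen without looking at the mappings. In particular, a convergence theorem of Lv does not extend to $L^1$, even if its algorithm is replaced.

**Keywords.** Asymptotically quasi-ϕ-nonexpansive mapping; Monotone projection method; Weak compactness; Lower bound; Common fixed point.

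## 1. Introduction-preliminaries

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
When $\phi(\cdot,x)$ has a unique minimizer on a set $D$, we denote it by $\Pi_Dx$.

A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is *asymptotically quasi-ϕ-nonexpansive* if there are numbers $1\le k_n\to1$ such that
$$\phi(p,T^nx)\le k_n\phi(p,x),\qquad p\in F(T),\ x\in C,\ n\ge1 .$$
It is *quasi-ϕ-nonexpansive* if $k_n\equiv1$. It is *relatively nonexpansive* if, in addition, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. We call $T$ *closed* if its graph is closed, *uniformly asymptotically regular* if $T^{n+1}-T^n\to0$ uniformly on bounded sets, and a *retraction* if $T^2=T$.

Monotone, or shrinking, projection methods go back to Su and Qin [1] and to Takahashi, Takeuchi and Kubota [2]. Lv [3] applied one to a pair of mappings.

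**Theorem L.** *Suppose that $E$ is uniformly convex and uniformly smooth. Let $T,S:C\to C$ be closed, uniformly asymptotically regular and asymptotically quasi-ϕ-nonexpansive, with $\mathcal F=F(T)\cap F(S)$ nonempty and bounded. Then the Halpern-type monotone projection sequence of* [3, Theorem 2.1], *with the control conditions given there, converges strongly to $\Pi_{\mathcal F}x_1$.*

Remark 2.2 of [3] asserts that the theorem applies to $L^p$ for all $p\ge1$. Its hypotheses exclude $p=1$. However, like every separable space, $L^1[0,1]$ has an equivalent smooth and locally uniformly convex norm [4, Chapter II]. Uniform convexity is also known to be unnecessary: Kimura and Takahashi [5] and Qin, Cho and Kang [6] proved theorems of this kind in classes of strictly convex Kadec–Klee spaces. Their spaces are still reflexive. We ask on which domains, in a possibly nonreflexive space, *any* method can find a common fixed point.

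Let $\mathcal P$ be a class of pairs $(T,S)$ of self-mappings of $C$, each pair having a common fixed point.

* A *finite procedure* on $\mathcal P$ evaluates $T$ or $S$ at finitely many points and returns a point of $E$. Each query, the decision to stop, and the output are arbitrary deterministic functions of the previous answers. Neither computability nor measurability is assumed.
* The *procedures* form the smallest class of maps $\mathcal P\to E$ that contains the finite procedures and is closed under pointwise weak limits of sequences.
* A *method* is a sequence $\{x_n\}$ of procedures.

Nested limits are thus allowed, as in the towers of algorithms of [7]. Define
$$e(\mathcal P)=\inf_{\text{methods}}\ \sup_{(T,S)\in\mathcal P}\ \limsup_{n\to\infty}\ \operatorname{dist}\big(x_n(T,S),F(T)\cap F(S)\big)$$
and
$$\rho(C)=\sup_{m\ge1}\ \sup_{c_1,\dots,c_m\in C}\ \inf_{x\in E}\ \max_{k\le m}\|x-c_k\| .$$
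We have $\rho(C)\ge\frac12\operatorname{diam}C$. For a ball $\rho(C)$ is the radius, and for an unbounded set it is infinite.

**Remark 1.1.** If $C$ is separable, then $e(\mathcal P)\le\rho(C)$, and no evaluation is needed for this. Take $\{c_k\}$ dense in $C$ and choose $x_n$ with $\|x_n-c_k\|\le\rho(C)+1/n$ for $k\le n$. Then $\limsup_n\|x_n-w\|\le\rho(C)$ for every $w\in C$.

Call $C$ *boundedly weakly compact* if its intersections with closed balls are weakly compact. We prove that, for separable $C$ in a smooth locally uniformly convex space, the blind bound $\rho(C)$ is optimal whenever this property fails. The hard pairs are continuous relatively nonexpansive retractions with exactly one common fixed point, so they satisfy every hypothesis that Theorem L places on the mappings.

Neumann [8] studied the computability of fixed points of nonexpansive mappings in uniformly convex spaces. Domínguez Benavides, Japón Pineda and Prus [9] characterized weak compactness by the *existence* of fixed points, whereas here existence and uniqueness are promised. The idea that nonreflexivity produces non-Borel problems appears in the work of Kaufman [10] on norm-attaining functionals and of Normann [11] on intersections of balls. They construct the norm. In our setting both the norm and the domain are prescribed. The main task is then to build continuous ϕ-decreasing retractions although generalized projections need not exist and $J$ need be neither surjective nor norm continuous.

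The rest of this section contains the tools. Section 2 gives the lower bound, the matching convergence theorem and the application to $L^1$.

The space $E$ is *locally uniformly convex* if $\|z_n\|\to\|x\|$ and $\|x+z_n\|\to2\|x\|$ imply $z_n\to x$. It is *weakly locally uniformly convex* if they imply $z_n\rightharpoonup x$. Either property implies strict convexity. Since $J$ is norm-to-weak\* continuous, $\phi$ is jointly continuous.

**Lemma 1.2.** *Let $\phi(x,z_n)\to0$. Then $z_n\rightharpoonup x$ if $E$ is weakly locally uniformly convex, and $z_n\to x$ if $E$ is locally uniformly convex.*

**Proof.** The inequality $\phi(\frac{x+z}2,z)\ge0$ gives
$$\phi(x,z)\ge\|x\|^2+\|z\|^2-\tfrac12\|x+z\|^2\ge\tfrac12(\|x\|-\|z\|)^2 .$$
Hence $\|z_n\|\to\|x\|$ and $\|x+z_n\|\to2\|x\|$. ∎

**Lemma 1.3** [12, Theorems 13.7 and 22.3]. *Let $X$ be a Polish space.*

(a) *Every Borel subset of $X$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$.*

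(b) *For each countable ordinal $\alpha\ge1$ there is a $\mathbf\Sigma^0_\alpha$ set $\mathcal U\subset2^{\mathbb N}\times X$ whose sections $\mathcal U_\omega$, $\omega\in2^{\mathbb N}$, include all $\mathbf\Sigma^0_\alpha$ subsets of $X$.*

Fix $m\ge1$. Let $\Lambda$ be the set of nonempty finite sequences of positive integers with first term at most $m$. Let $\Lambda'$ consist of those of length at least $2$. A *branch* of $\tau\subset\Lambda'$ is an infinite sequence $\sigma$ with $\sigma|n\in\tau$ for all $n\ge2$. Let $\mathcal T\subset2^{\Lambda'}$ be the subspace of sets with exactly one branch.

**Lemma 1.4.** *For each Borel function $\kappa:\mathcal T\to\{1,\dots,m\}$ there is $\tau\in\mathcal T$ whose branch begins with $\kappa(\tau)$.*

**Proof.** Choose $\alpha$ so that every $\kappa^{-1}(k)$ is $\mathbf\Sigma^0_\alpha$ in $\mathcal T$. Take $\mathcal U$ from Lemma 1.3(b) with $X=2^{\mathbb N}\times\{1,\dots,m\}$. Let $\beta(\omega)$ be the least $k$ with $(\omega,k)\in\mathcal U_\omega$, or $1$ if there is none. Then $\beta$ is Borel.

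Apply Lemma 1.3(a) to each $\beta^{-1}(k)$ and take the graphs of the resulting maps. This gives a closed set
$$G\subset2^{\mathbb N}\times\big(\{1,\dots,m\}\times\mathbb N^{\mathbb N}\big)$$
such that each section $G_\omega$ consists of one sequence, which begins with $\beta(\omega)$. Put
$$\tau_\omega=\{\sigma|n:\ n\ge2,\ (\omega',\sigma)\in G,\ \omega'|n=\omega|n\}.$$
Since $G$ is closed, the branches of $\tau_\omega$ are exactly the elements of $G_\omega$. Thus $\omega\mapsto\tau_\omega$ maps $2^{\mathbb N}$ continuously into $\mathcal T$.

The set $\{(\omega,k):\kappa(\tau_\omega)=k\}$ is therefore $\mathbf\Sigma^0_\alpha$, and equals $\mathcal U_{\omega_0}$ for some $\omega_0$. By the definition of $\beta$, we get $\beta(\omega_0)=\kappa(\tau_{\omega_0})$. ∎

Let $\Delta=\{t\in[0,1]^{\mathbb N}:\sum_it_i\le1\}$, a compact set in the product topology, and let $\Delta_1=\{t\in\Delta:\sum_it_i=1\}$. Within $\Delta_1$, coordinatewise convergence implies convergence in $\ell^1$. We write $e_i$ for the unit vectors.

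The next lemma combines the triangular systems of James [13] with a separation argument familiar from local reflexivity.

**Lemma 1.5.** *Let $C$ be separable and not boundedly weakly compact, and let $c_1,\dots,c_m\in C$. There are $R>0$ and points $\xi\in E^{**}$ and $b_i\in C$ of norm at most $R$, with $b_i=c_i$ for $i\le m$, such that*
$$\Phi(t)=\sum_it_ib_i+\Big(1-\sum_it_i\Big)\xi,\qquad N(t)=\|\Phi(t)\|^2\qquad(t\in\Delta)$$
*have the following properties.*

(a) *For each $u$ in the closed linear span $Y$ of $C$, the function $t\mapsto\|u+\Phi(t)\|$ is continuous on $\Delta$.*

(b) *If $t$ and $t'$ agree in their first $n\ge m$ coordinates, then $|N(t)-N(t')|\le12R\,4^{-n}$.*

(c) *If $t^k\in\Delta_1$, $t^k\to t\in\Delta$ and $\Phi(t^k)\rightharpoonup x\in E$, then $t\in\Delta_1$ and $\Phi(t^k)\to\Phi(t)=x$.*

(d) *If $t,t'\in\Delta_1$ and $\Phi(t)=\Phi(t')$, then $t_i=t_i'$ for all $i>m$.*

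**Proof.** Take a bounded closed convex $C_0\subset C$ that is not weakly compact, and a point $\xi\notin E$ in its weak\* closure. Let $R$ bound the norms on $C_0\cup\{c_1,\dots,c_m\}$.

We start with an observation. Suppose we are given a convex weak\* open neighborhood $V$ of $\xi$, finitely many pairs $(u,\lambda)\in E\times[0,1]$, and $\delta>0$. Then some $b\in C_0\cap V$ satisfies
$$\|u+\lambda b\|<\|u+\lambda\xi\|+\delta$$
for all these pairs. Indeed, put $D_0=C_0\cap V$ and list the sets $\{b\in E:\|u+\lambda b\|\le\|u+\lambda\xi\|\}$ as $D_1,\dots,D_l$. By Goldstine's theorem, $\xi$ lies in the weak\* closure of every $D_j$. So $0$ lies in the weak closure of the convex set
$$\{(d_1-d_0,\dots,d_l-d_0):d_j\in D_j\}\subset E^l,$$
and hence in its norm closure. We may take $b=d_0$ from a sufficiently small element of this set.

Let $\{u_j\}$ be dense in $Y$, with $u_1=0$. Suppose that $b_1,\dots,b_n$ have been chosen, where $n\ge m$. Choose $g_n\in E^*$ with
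$$g_n(b_i)=0\ \ (i\le n),\qquad g_n(\xi)=1,\qquad\|g_n\|\le2/\operatorname{dist}(\xi,E).$$
Let $\Omega_n$ be the compact set of pairs $(u_j+\sum_{i\le n}t_ib_i,\lambda)$ with $j\le n$, $t\in\Delta$ and $\lambda\in[0,1]$. Take a finite $4^{-n}$-net $\Omega_n'\subset\Omega_n$ for the metric $\|u-u'\|+R|\lambda-\lambda'|$. To each $(u,\lambda)\in\Omega_n'$ attach $f\in E^*$ with $\|f\|\le1$ and $f(u+\lambda\xi)>\|u+\lambda\xi\|-4^{-n}$.

The observation gives $b_{n+1}\in C_0$ such that, for all $m\le l\le n$, we have $|g_l(b_{n+1})-1|<4^{-n-1}$ and
$$\|u+\lambda\xi\|-4^{-l}\le f(u+\lambda b_{n+1})\le\|u+\lambda b_{n+1}\|\le\|u+\lambda\xi\|+4^{-l}$$
for each $(u,\lambda)\in\Omega_l'$ and its functional $f$. This defines $\{b_i\}$.

The last inequalities persist when $b_{n+1}$ is replaced by any point of the closed convex hull of $\{\xi,b_{l+1},b_{l+2},\dots\}$. Pass from $\Omega_l'$ to $\Omega_l$, and write $t|l$ for the truncation of $t$. We obtain
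$$\big|\,\|u_j+\Phi(t)\|-\|u_j+\Phi(t|l)\|\,\big|\le3\cdot4^{-l},\qquad t\in\Delta,\ l\ge\max\{j,m\}.$$
Uniform approximation gives (a), and the case $j=1$ gives (b).

In (c), the point $x$ lies in the closed span of $\{b_i\}$, so $g_n(x)\to0$. Also $g_n(\Phi(t^k))\ge\frac12(1-\sum_{i\le n}t_i^k)$. Letting $k\to\infty$ and then $n\to\infty$ yields $t\in\Delta_1$. Thus $t^k\to t$ in $\ell^1$, which proves (c).

In (d), put $v=t-t'$ and $\nu=\sup_{i>m}|v_i|$. Applying $g_l$ to $\sum_iv_ib_i=0$ gives $|\sum_{i>l}v_i|\le\nu/12$ for $l\ge m$. Taking differences, we get $\nu\le\nu/6$, so $\nu=0$. ∎

## 2. Main results

**Theorem 2.1.** *Let $E$ be a smooth, weakly locally uniformly convex Banach space. Let $C\subset E$ be separable, closed and convex, but not boundedly weakly compact, and let $0\le r<\rho(C)$. Then there is a family $\mathcal H$ of pairs $(T,S)$ of continuous relatively nonexpansive retractions of $C$ such that:*

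(i) *$T$ is the same in all pairs, and the ranges of all the mappings lie in one bounded set;*

(ii) *each pair has exactly one common fixed point $w(T,S)$;*

(iii) *for every method $\{x_n\}$ on $\mathcal H$, some pair in $\mathcal H$ satisfies*
$$\limsup_{n\to\infty}\|x_n(T,S)-w(T,S)\|>r .$$

*In particular, no method converges weakly to $w(T,S)$ for every pair in $\mathcal H$.*

**Proof.** Choose $c_1,\dots,c_m\in C$ with $r_0:=\inf_{x\in E}\max_k\|x-c_k\|>r$, and apply Lemma 1.5. Fix $\eta\in(0,\frac12)$ with $4R\eta<r_0-r$.

For a nonempty compact convex set $Q\subset\Delta$, put
$$K(Q)=\Phi(Q\cap\Delta_1)\subset C .$$
By Lemma 1.5(c), this convex set is closed, and weakly convergent sequences in it converge strongly. We also write
$$\ell_x(z)=2\langle z,Jx\rangle-\|x\|^2=\|z\|^2-\phi(z,x).$$
Let $\mathcal A$ be the space of affine functions of finitely many coordinates of $t$.

*Step 1. First, we separate points of $C$ from $K(Q)$, locally uniformly.*

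A *certificate* for $Q$ is a triple $(U,a,\varepsilon)$, with $U$ open in $C$, $a\in\mathcal A$ and $\varepsilon>0$, such that
$$\ell_{x'}(\Phi(t))+2\varepsilon\le a(t)\le N(t),\qquad x'\in U,\ t\in Q\cap\Delta_1. \tag{2.1}$$
This forces $U\cap K(Q)=\emptyset$, because $\ell_z(z)=\|z\|^2$. We claim that every $x\in C\setminus K(Q)$ belongs to the open set of some certificate.

For $0<h\le1$ put
$$q_h(x,t)=\|x\|^2+\frac{\|x+h(\Phi(t)-x)\|^2-\|x\|^2}{h}.$$
This is continuous in $t$ by Lemma 1.5(a), and continuous in $x$ uniformly in $t$. As $h\downarrow0$, it decreases to
$$q(x,t)=\|x\|^2+D(\Phi(t)-x),$$
where $D$ is the one-sided directional derivative at $x$ of the squared norm of $E^{**}$. So $q(x,\cdot)$ is bounded and upper semicontinuous, and $q(x,t)=\ell_x(\Phi(t))$ for $t\in\Delta_1$.

The functional $D$ is sublinear, and it is linear on $E$ by smoothness. For $u\in E$ and $\lambda\ge0$ we therefore have
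$$D(u+\lambda\xi)\le D(u)+\lambda D(\xi)\le D(u)+D(u+\lambda\xi)+D(-u)=D(u+\lambda\xi).$$
Hence $q(x,\cdot)$ is affine on $\Delta$.

Moreover, $q(x,\cdot)<N$ on $Q$. Otherwise, since $q\le q_{1/2}\le q_1=N$, some $t\in Q$ satisfies $q_{1/2}(x,t)=N(t)$. This means that $\|\Phi(t)\|=\|x\|$ and $\|x+\Phi(t)\|=2\|x\|$. The points $t^k=t+(1-\sum_it_i)e_k\in\Delta_1$ converge to $t$. Lemma 1.5(a) and weak local uniform convexity give $\Phi(t^k)\rightharpoonup x$. Then $x\in K(Q)$ by Lemma 1.5(c), a contradiction.

Consider the disjoint convex sets
$$\{(t,s):t\in Q,\ \inf_Qq(x,\cdot)\le s\le q(x,t)\},\qquad\{(t,s):t\in Q,\ s\ge N(t)\}.$$
The first is compact and the second is closed in $\mathbb R^{\mathbb N}\times\mathbb R$. A continuous linear functional strictly separates them. It involves finitely many coordinates, and it involves $s$ because both sets project onto $Q$. We obtain $a\in\mathcal A$ with $q(x,\cdot)<a<N$ on $Q$.

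The open sets $\{t\in Q:q_h(x,t)<a(t)\}$ increase to $Q$ as $h\downarrow0$. By compactness, $q_h(x,\cdot)+3\varepsilon\le a$ on $Q$ for some $h,\varepsilon>0$. For $x'$ near $x$ it follows that $q(x',\cdot)\le q_h(x',\cdot)\le a-2\varepsilon$ on $Q$. This proves the claim.

*Step 2. Next, we construct retractions.*

Call $Q$ *fillable* if for each $t\in Q\setminus\Delta_1$ there is $\lambda>0$ such that $t+\lambda e_i\in Q$ for infinitely many $i$. For such $Q$, and for $a\in\mathcal A$ and $\varepsilon>0$, minimize the continuous convex function
$$N(t)-a(t)-\varepsilon\sum_i2^{-i}t_i \tag{2.2}$$
over $Q$.

Every minimizer lies in $\Delta_1$. Indeed, for large $i$, replacing $t$ by $t+\lambda e_i$ changes (2.2) by at most $12R\,4^{1-i}-\varepsilon\lambda2^{-i}<0$. By strict convexity of $\|\cdot\|^2$ on $E$, all minimizers have the same image under $\Phi$. Denote it by $y_Q(a,\varepsilon)\in K(Q)$.

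This point depends continuously on $(a,\varepsilon)$, where $\mathcal A$ carries the uniform norm. For if the parameters converge, then each cluster point of the corresponding minimizers is a minimizer for the limit. It lies in $\Delta_1$, so convergence to it takes place in $\ell^1$.

Suppose that $a\le N$ on $Q\cap\Delta_1$. Let $t^\circ$ be a minimizer and let $y=\Phi(t^\circ)$. Differentiating (2.2) from $t^\circ$ towards $t\in Q\cap\Delta_1$ gives
$$\ell_y(\Phi(t))=N(t^\circ)+2\langle\Phi(t)-y,Jy\rangle\ge N(t^\circ)+a(t)-a(t^\circ)-\varepsilon\ge a(t)-\varepsilon. \tag{2.3}$$

By Step 1 and separability, there are certificates $(U_j,a_j,\varepsilon_j)$ for $Q$, indexed by a set $I\subset\mathbb N$, whose open sets cover $C\setminus K(Q)$. Put $d_j(x)=\min\{1,\operatorname{dist}(x,C\setminus U_j)\}$ for $j\in I$, and $d_j=0$ otherwise. Define
$$\psi_j=\max\Big\{0,\ d_j-j\sum_{l<j}d_l\Big\}.$$
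For $x\notin K(Q)$, let $j_0$ be the first index with $d_{j_0}(x)>0$. Then $\psi_{j_0}(x)>0$, and on one neighborhood of $x$ we have
$$\psi_j=0\quad\text{for all }j>\max\{j_0,\,2/d_{j_0}(x)\}. \tag{2.4}$$
Let $(a^x,\varepsilon^x)$ be the average of the pairs $(a_j,\varepsilon_j)$ with weights proportional to $\psi_j(x)$. Set
$$Wx=\begin{cases}x,&x\in K(Q),\\ y_Q(a^x,\varepsilon^x),&x\in C\setminus K(Q).\end{cases}$$
Then $W$ is a retraction with $F(W)=K(Q)$. From (2.1) and (2.3),
$$\phi(z,Wx)\le\phi(z,x)-\varepsilon^x,\qquad z\in K(Q),\ x\notin K(Q). \tag{2.5}$$

By (2.4), $W$ is continuous off $K(Q)$. If $x_n\to z\in K(Q)$, then $\phi(z,Wx_n)\le\phi(z,x_n)\to0$. Lemma 1.2 gives $Wx_n\rightharpoonup z$, and this convergence is strong because $Wx_n\in K(Q)$. So $W$ is continuous on $C$.

If $x_n\rightharpoonup x$ and $x_n-Wx_n\to0$, then $Wx_n\rightharpoonup x$, so $x\in K(Q)$. Thus $W$ is relatively nonexpansive.

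*Step 3. We now define the pairs.*

Assign to each $s\in\Lambda$ a coordinate $i(s)$ as follows. Put $i((k))=k$ for $k\le m$, and map $\Lambda'$ bijectively onto $\{m+2,m+4,\dots\}$. Call the coordinates $m+1,m+3,\dots$ *spare*.

Put $\theta_s=\frac\eta2(\frac23)^{i(s)}$ for $s\in\Lambda'$, and $\theta_s=0$ otherwise. Then $\Theta:=\sum_s\theta_s\le\eta$. Write $\mu_s=t_{i(s)}-\theta_s$, and let $sj$ denote $s$ followed by $j$.

Let $Q_0$ consist of the sequences $t$ whose spare coordinates vanish and which satisfy
$$\sum_{k\le m}\mu_{(k)}=(1-\Theta)(1-\eta),\qquad\mu_s\ge0,\qquad\sum_j\mu_{sj}\le\eta\mu_s\quad(s\in\Lambda). \tag{2.6}$$
Summing level by level shows that $\sum_it_i\le1$, with equality exactly when $\sum_j\mu_{sj}=\eta\mu_s$ for every $s$. So $Q_0$ is a nonempty compact convex subset of $\Delta$. It is fillable, since a deficit at $s$ can be added to any one of the coordinates $i(sj)$. Let $T$ be a retraction onto $K(Q_0)$ given by Step 2.

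For $s\in\Lambda'$ and $\tau\in\mathcal T$, put
$$Q^s=\{t\in\Delta:t_{i(s)}\le\theta_s\},\qquad Q_\tau=\bigcap_{s\in\Lambda'\setminus\tau}Q^s .$$
The spare coordinates make $Q_\tau$ fillable. Lemma 1.5(d) gives $K(Q_\tau)=\bigcap_{s\in\Lambda'\setminus\tau}K(Q^s)$.

For each $s$, choose countably many certificates for $Q^s$ covering $C\setminus K(Q^s)$. List all of them in one sequence, independently of $\tau$. Let $I(\tau)$ index those chosen for the sets $Q^s$ with $s\notin\tau$. These are certificates for $Q_\tau$, and they cover $C\setminus K(Q_\tau)$. Let $S_\tau$ be the retraction that Step 2 builds from them, and put
$$\mathcal H=\{(T,S_\tau):\tau\in\mathcal T\}.$$
Property (i) is clear.

By Lemma 1.5(d), the common fixed points of $T$ and $S_\tau$ are the points $\Phi(t)$ with $t\in Q_0\cap\Delta_1$ and $\mu_s=0$ for $s\in\Lambda'\setminus\tau$. For such $t$, suppose that $\mu_s>0$. Then $\mu$ is positive on every initial segment of $s$ and on some $sj$. Continuing in this way, we see that $s$ lies on a branch of $\tau$.

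The branch $\sigma$ is unique. Hence $\mu_{\sigma|n}=(1-\Theta)(1-\eta)\eta^{n-1}$ for all $n$, and all other $\mu_s$ vanish. Conversely, these values define a common fixed point $w_\tau$. This proves (ii). The coefficient of $c_{\sigma_1}$ is at least $1-2\eta$, so
$$\|w_\tau-c_{\sigma_1}\|\le4R\eta. \tag{2.7}$$

*Step 4. We show that, for fixed $x\in C$, the map $\tau\mapsto S_\tau x$ takes countably many values, each on a Borel subset of $\mathcal T$.*

The map equals $x$ on the closed set $\{\tau:x\in K(Q_\tau)\}$. As $\mathcal T$ is second countable, it suffices to show that the map is locally constant on the complement.

Let $x\notin K(Q_\tau)$. By (2.4), the pair $(a,\varepsilon)=(a^x,\varepsilon^x)$ is the same for all $\tau'$ near $\tau$. Choose $n_0$ so that $a$ involves only coordinates below $n_0$, and so that
$$12R\,4^{2-i}<\tfrac12\varepsilon\eta\,3^{-i}\qquad(i>n_0).$$
Let $t$ minimize (2.2) over
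$$Q^\circ=\{t\in\Delta:\ t_{i(s)}\le\theta_s\text{ for all }s\in\Lambda'\setminus\tau\text{ with }i(s)\le n_0\}.$$
Suppose that $t_i>\theta_s$ for some $s\in\Lambda'$ with $i=i(s)>n_0$. Move the mass $t_i$ to the spare coordinate $i-1$. The new point lies in $Q^\circ$, and by Lemma 1.5(b) the value of (2.2) changes by at most
$$12R\,4^{2-i}-\varepsilon\theta_s2^{-i}<0 .$$
This contradicts minimality.

Consequently $t\in Q_{\tau'}\subset Q^\circ$ whenever $\tau'$ agrees with $\tau$ on $\{s:i(s)\le n_0\}$. So $S_{\tau'}x=\Phi(t)$ for all $\tau'$ near $\tau$, as required.

*Step 5. Finally, we prove* (iii).

Regard procedures on $\mathcal H$ as functions of $\tau$. By Step 4 and induction on the number of queries, a finite procedure has only countably many possible records of queries and answers. Each record occurs on a Borel subset of $\mathcal T$.

Thus a finite procedure $x(\cdot)$ has separable range, and $f\circ x$ is Borel for every $f\in E^*$. These two properties are preserved by pointwise weak limits of sequences, so every procedure has them. On a separable subspace the norm is a supremum of countably many functionals. Hence $\tau\mapsto\|x(\tau)-c_k\|$ is Borel for every procedure.

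Let $\{x_n\}$ be a method. By the definition of $r_0$, for each $\tau$ there is $k\le m$ with
$$\limsup_n\|x_n(\tau)-c_k\|\ge r_0 .$$
The least such $k$ defines a Borel function $\kappa$ on $\mathcal T$. Lemma 1.4 provides $\tau$ whose branch begins with $\kappa(\tau)$. By (2.7),
$$\limsup_n\|x_n(\tau)-w_\tau\|\ge r_0-4R\eta>r .$$

If a method converged weakly to $w_\tau$ for every $\tau$, then $\tau\mapsto w_\tau$ would be a procedure. Repeating it would give a method of error zero, contrary to (iii). ∎

The converse follows the known shrinking projection argument [2, 5, 6]. We include the proof because $E$ need not be reflexive, so $J^{-1}$ is not available on all of $E^*$.

**Theorem 2.2.** *Let $E$ be smooth and locally uniformly convex, and let $C$ be closed, convex and boundedly weakly compact. Let $T,S:C\to C$ be closed, uniformly asymptotically regular and asymptotically quasi-ϕ-nonexpansive with constants $k_n$. Suppose that $\mathcal F=F(T)\cap F(S)\ne\emptyset$. Let $R\ge0$, and assume either that $\|w\|\le R$ on $\mathcal F$ or that $k_n\equiv1$. Define*
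$$\begin{cases}x_1\in C,\quad C_1=C,\\ C_{n+1}=\big\{z\in C_n:\max\{\phi(z,T^nx_n),\phi(z,S^nx_n)\}\le\phi(z,x_n)+(k_n-1)(R+\|x_n\|)^2\big\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1 .\end{cases}$$
*Then $x_n\to\Pi_{\mathcal F}x_1$.*

**Proof.** The constraints are affine in $z$ and hold on $\mathcal F$. So each $C_n$, and $C_\infty=\bigcap_nC_n$, is closed and convex and contains $\mathcal F$. The function $\phi(\cdot,x_1)$ is coercive, strictly convex and weakly lower semicontinuous. By bounded weak compactness, the points $x_n$ and $p=\Pi_{C_\infty}x_1$ are well defined.

Since $\phi(x_n,x_1)\le\phi(p,x_1)$, the sequence is bounded. Each weak cluster point lies in $C_\infty$ and minimizes $\phi(\cdot,x_1)$ there. Hence $x_n\rightharpoonup p$ and $\phi(x_n,x_1)\to\phi(p,x_1)$. It follows that $\|x_n\|\to\|p\|$ and $\|x_n+p\|\to2\|p\|$, so $x_n\to p$.

As $p\in C_{n+1}$, we get $\phi(p,T^nx_n)\to0$, and Lemma 1.2 gives $T^nx_n\to p$. Uniform asymptotic regularity gives $T(T^nx_n)\to p$, and closedness gives $Tp=p$. Likewise $Sp=p$. Since $\mathcal F\subset C_\infty$, we conclude that $p=\Pi_{\mathcal F}x_1$. ∎

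Let $\mathcal R(C)$ be the class of pairs of continuous quasi-ϕ-nonexpansive retractions of $C$ with a common fixed point.

**Corollary 2.3.** *Let $E$ be smooth and locally uniformly convex, and let $C\subset E$ be nonempty, separable, closed and convex. Then*
$$e(\mathcal R(C))=\begin{cases}0,&\text{if $C$ is boundedly weakly compact},\\ \rho(C),&\text{otherwise}.\end{cases}$$
*If $C$ is bounded, the same formula holds for the class of all pairs that satisfy the hypotheses on the mappings in Theorem L with a given sequence $\{k_n\}$.*

**Proof.** In the first case use Theorem 2.2, whose iterates are finite procedures. In the second case, each of the two classes contains the families $\mathcal H$ of Theorem 2.1. This gives the lower bound, and Remark 1.1 gives the upper bound. ∎

One evaluation finds a fixed point of a single retraction, so the pair is essential in Theorem 2.1. For the larger class considered in [3, Corollary 2.5], a single mapping suffices.

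**Corollary 2.4.** *Let $E$ and $C$ be as in Theorem 2.1. Every method for continuous quasi-ϕ-nonexpansive self-mappings of $C$ with a unique fixed point has worst-case asymptotic error at least $\rho(C)$.*

**Proof.** Let $(T,S)\in\mathcal H$ and $w=w(T,S)$. By (2.5), $\phi(w,TSx)<\phi(w,x)$ for $x\ne w$. So $TS$ belongs to the stated class. An evaluation of $TS$ is obtained from one evaluation of $S$ and one of $T$, and Theorem 2.1 applies. ∎

**Corollary 2.5.** *Let $E=L^1[0,1]$.*

(a) *Give $E$ any equivalent smooth, locally uniformly convex norm, and let $C\subset E$ be nonempty, closed and convex. A method converging weakly to a common fixed point for every pair in $\mathcal R(C)$ exists if and only if the bounded subsets of $C$ are uniformly integrable. In that case a strongly convergent method exists.*

(b) *Give $E$ its usual norm, and let $C=\{x:x\ge\frac12,\ \int x=1\}$. Then $J$ is single-valued on $C$, and $e(\mathcal P)=\frac12$ for the class $\mathcal P$ of pairs satisfying the hypotheses on the mappings in Theorem L.*

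**Proof.** Part (a) follows from Theorems 2.1 and 2.2 and the Dunford–Pettis theorem.

In (b), $Jx$ is the constant function $1$ for all $x\in C$. So $\phi$ vanishes on $C\times C$, and every retraction of $C$ is quasi-ϕ-nonexpansive. The set $C$ has diameter $1$ and lies within distance $\frac12$ of the constant function $\frac12$. Hence $\rho(C)=\frac12$.

Since $C$ is not uniformly integrable, we can carry out the construction of Theorem 2.1 in an equivalent smooth, locally uniformly convex norm, while measuring $r_0$ and all errors in the usual norm. This only multiplies the bound (2.7) by a constant, which a smaller $\eta$ absorbs. Thus $e(\mathcal P)\ge\frac12$, and Remark 1.1 gives equality. ∎

**Remark 2.6.** The lower bounds concern deterministic methods. The retractions are continuous, but we do not claim that they are Lipschitz. We do not know whether Theorem 2.1 holds without separability of $C$, or with strict convexity in place of weak local uniform convexity.
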